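# Thinned Local Computations: Approximate Propagation in Diffuse Networks below the Cost of the Clique Tables

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Propagation in a junction tree visits all $\Theta$ configurations of the largest clique. We show that, if a prescribed small error is allowed, the number of states $d_v$ of each variable can be replaced in this count by $d_v\kappa_v$. Here $\kappa_v\le1$ measures how predictable the variable is, and may be taken as its largest conditional probability given all other variables. The replacement is valid up to a factor $\Theta^{o(1)}$ if the cliques containing any one variable form a subtree with boundedly many leaves, and the size $n$ of the network is polynomial in $\log\Theta$. For such networks with binary variables, boundedly many children per node and probabilities bounded away from zero, the cost for cliques of size $\gamma$ falls from $2^\gamma$ to $(2-c)^\gamma$ for some $c>0$, whatever the evidence. A smaller saving is proved for arbitrary $n$, with an overhead that is polynomial in $n$ on chains and $n^{O(\log\gamma)}$ on trees. The algorithms are randomised, with a deterministic version for bounded neighbourhoods and state spaces. The base $d_v\kappa_v$ cannot in general be lowered without a faster algorithm for unrestricted satisfiability.

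*Keywords:* APPROXIMATE INFERENCE; BAYESIAN NETWORKS; COMPUTATIONAL COMPLEXITY; IMPORTANCE SAMPLING; JUNCTION TREES; TREEWIDTH

## 1. INTRODUCTION

Lauritzen and Spiegelhalter (1988) showed how to obtain all the marginal probabilities of a network in at most $(2^\gamma+1)K+g\Theta$ arithmetic operations. Here the triangulated graph has $g$ cliques, each with at most $\gamma$ variables and $\Theta$ configurations, and $K$ is the total number of clique configurations. Later architectures reduced the factors multiplying $K$ (Jensen *et al.*, 1990; Shafer and Shenoy, 1990; Pasteris, 2013). The exponential rate, $2^\gamma$ for binary variables, was unaffected.

Two recent developments do give savings in exact computation. The first is the refutation of the hyperclique hypothesis (Alman *et al.*, 2026; Chan *et al.*, 2026; Fischer, 2026). Applied to one clique at a time, these algorithms save a power of the number of states of a variable. They must still write down the separator tables, which for binary variables may be half as large as the cliques.

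The second is the announced refutation of the exponential time hypothesis, under which sparse networks of size $n$ can be summed in time $2^{O(n/\sqrt{\log n})}$; see Kundu *et al.* (2026) and Strassle and Subercaseaux (2026) for statements. This improves on $2^\gamma$ only when $n$ is of order $\gamma\sqrt{\log\gamma}$ or less. For longer networks the rate $2^\gamma$ is conjectured to be optimal in the worst case, even on chains (Lampis and Vasilakis, 2026).

The standard hard examples use logical links, through which one variable determines another. We show that, when a fixed proportion of the variables in each large clique keep some uncertainty, all but an exponentially small fraction of the clique table can be discarded in advance. This applies to interactions of any bounded strength and to any amount of evidence.

The scope should be stated at once. We do not speed up exact computation, and we gain nothing if every variable may be determined by the others. The junction tree is taken as given. The bounds are asymptotic and we make no claim about networks of moderate size.

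Sections 2 and 3 give the assumptions and results, and Section 4 illustrates the method. Sections 5–7 contain the constructions, Section 8 the operation counts and the lower bound, and Section 9 the deterministic version.

## 2. DIFFUSE NETWORKS

Let $V$ be the set of unobserved variables. Variable $v$ has $d_v\ge2$ states, and $\Omega_A$ is the set of configurations of $A\subseteq V$. Substituting the evidence into the conditional probability tables gives non-negative tables $\psi_A$, and the posterior distribution is

$$p(x)=Z^{-1}\prod_A\psi_A(x_A),$$

where $Z>0$ is the probability of the evidence. Nothing below depends on the tables having arisen in this way.

A *junction tree* is a tree whose nodes $u$ carry sets $C_u\subseteq V$, called cliques. Each table is placed at a clique containing its variables, and the cliques containing a given $v$ form a subtree $T_v$. A *chain* is a junction tree that is a path. We write $\gamma=\max|C_u|$ and $\Theta=\max|\Omega_{C_u}|$, and let $n\ge2$ bound the numbers of variables, tables and cliques.

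Let $\Delta$ bound the number of leaves of every $T_v$, a single node counting as one leaf. On a chain we may take $\Delta=2$. In any junction tree we may delete $v$ from the cliques outside the smallest subtree joining the tables that contain $v$. Hence *if every node of the network has fewer than $\Delta$ children, any junction tree can be pruned to meet the bound $\Delta$.*

Take numbers $\kappa_v\in[1/d_v,1]$ and put $\kappa(A)=\prod_{v\in A}\kappa_v$. We call $p$ *$\kappa$-diffuse* if two independent draws $x,x'$ from $p$ satisfy

$$\Pr(x_A=x'_A)\le\kappa(A)\qquad\text{for all }A\subseteq V. \tag{2.1}$$

This is a second-moment form of the spread condition used in combinatorics (Frankston *et al.*, 2021). Every distribution is diffuse with $\kappa\equiv1$.

A sufficient condition can be checked locally. Suppose that for every $v$ and every $x$

$$\prod_{A\ni v}\psi_A(x_A)\le\kappa_v\sum_{x_v}\prod_{A\ni v}\psi_A(x_A). \tag{2.2}$$

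Then no state of $v$ has conditional probability above $\kappa_v$ given all the other variables, or, by averaging, given any subset of them. The chain rule gives $p(x_A)\le\kappa(A)$, and (2.1) follows.

For example, suppose that $v$ occurs in at most $\Delta$ tables, each having ratio at most $B$ between its largest and smallest entries. Then (2.2) holds with

$$\kappa_v=\frac{B^\Delta}{B^\Delta+d_v-1}, \tag{2.3}$$

whatever the evidence. Logical links elsewhere in the network are permitted, the variables affected receiving $\kappa_v=1$.

The quantities that replace $\Theta$ are

$$\Theta(\alpha)=\max_u\prod_{v\in C_u}d_v\kappa_v^{\alpha},\qquad 0\le\alpha\le1.$$

Thus $\Theta(1)\le\Theta(\alpha)\le\Theta(0)=\Theta$.

## 3. ISSUES IN THE COST OF PROPAGATION

The input consists of the stored tables, a junction tree, the numbers $\kappa_v$ and a tolerance $0<\varepsilon\le1$. We count arithmetic operations, uniform random draws and table look-ups.

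To *propagate with accuracy $\varepsilon$* is to return $Z$ within a factor $1\pm\varepsilon$, and the posterior probability of every state of every variable within $\pm\varepsilon$. All these bounds are to hold together with probability at least $3/4$. States whose estimate is zero need not be listed.

**Theorem 1.** *Fix $\Delta$. A $\kappa$-diffuse network can be propagated with accuracy $\varepsilon$ in*

$$\varepsilon^{-2}\,\Theta(1)\,\exp\bigl\{O\bigl((\log\Theta)^{\Delta/(\Delta+1)}\log^2n\bigr)\bigr\}$$

*operations.*

The last factor is $\Theta^{o(1)}$ when $\log^2n=o\{(\log\Theta)^{1/(\Delta+1)}\}$, and in particular when $n$ is polynomial in $\log\Theta$. Under (2.3) binary variables then cost $\varepsilon^{-2}(2\kappa)^\gamma2^{o(\gamma)}$, with $\kappa<1$. For larger state spaces $\Theta(1)\le B^{\Delta\gamma}$, however many states there are.

The next result gives up part of the saving in return for a milder dependence on $n$.

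**Theorem 2.** *A $\kappa$-diffuse network can be propagated with accuracy $\varepsilon$ in $\varepsilon^{-2}n^{O(\log2\gamma)}\,\Theta\bigl(1/(12\Delta)\bigr)$ operations. On a chain, $\varepsilon^{-2}n^{O(1)}\Theta(1/24)$ operations suffice. The implied constants are absolute.*

Suppose that the variables are binary and that all $\kappa_v$ are at most a fixed $\kappa<1$. Chains of every length then cost $(2-c)^\gamma$ times a polynomial in $n/\varepsilon$, for some $c>0$. For trees with fixed $\Delta$ and fixed $\varepsilon$, the saving is exponential in $\gamma$ whenever $\log n=o(\gamma/\log\gamma)$.

**Theorem 3.** *Fix $\Delta$, $d$ and $D$. Suppose that (2.2) holds, that every variable has at most $d$ states, and that it shares a table with at most $D$ others. Then a deterministic algorithm finds $Z$ and every posterior probability of a single variable, each within a factor $1\pm\varepsilon$, in*

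$$\Theta(1)\,\exp\bigl\{O\bigl((\log\Theta)^{\Delta/(\Delta+1)}\log n\,\log(n/\varepsilon)\bigr)\bigr\}$$

*operations.*

Sampling has often been combined with local computation. Dawid *et al.* (1995) and Koller *et al.* (1999) used samples in place of large clique tables. Our estimator sums over all combinations of separately drawn samples, as do those of Gogate and Dechter (2008), Ihler and McAllester (2009), Aitchison (2019) and Kuntz *et al.* (2022), which are the closest earlier methods. Ermon *et al.* (2013) thin a state space by random constraints, and Lindsten *et al.* (2017) sample over a recursive decomposition.

Polynomial-time guarantees are available for small amounts of evidence (Dagum and Luby, 1997) and for weak interactions (Weitz, 2006). Approximation is NP-hard for some strong interactions (Sly and Sun, 2014). Goldberg *et al.* (2021) obtained exponential savings from approximation, measured in the total number of variables. We know of no earlier guarantee that lowers the rate $2^\gamma$ for interactions of arbitrary bounded strength. The new ingredient is the choice of the groups of variables to be sampled together.

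## 4. SIMPLE EXAMPLE

Consider binary variables $1,\dots,n$, with cliques $\{i,\dots,i+\gamma-1\}$ and all $\kappa_v=\kappa<1$. Sampling the variables separately is of little use. Keeping both states saves nothing, while keeping one introduces an error that can compound over all $n$ variables.

Instead, cut the sequence into blocks of $k$ consecutive variables. For each block draw about $n(2\kappa)^k$ of its $2^k$ configurations at random, give them compensating weights, and discard the rest. Two posterior draws agree on a block with probability at most $\kappa^k$. We shall see that each block therefore contributes about $1/n$ to the relative variance of the resulting estimate of $Z$.

A clique consists of at most $\gamma/k$ complete blocks and fewer than $2k$ other variables. The number of its configurations that survive is thus at most

$$(2\kappa)^\gamma\,\kappa^{-2k}\,(2n)^{\gamma/k}.$$

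With $k$ near $\sqrt{\gamma\log n}$ this is $(2\kappa)^\gamma\exp\{O(\sqrt{\gamma\log n})\}$. Ordinary propagation over the survivors then evaluates the estimate exactly.

Two requirements pull against each other. Blocks must be large if sampling is to pay, but a block is counted as a saving only at cliques that contain all of it. The example works because neighbouring variables lie in almost the same cliques. In a general junction tree, blocks with this property have to be constructed.

## 5. GRAPHS AND NOTATION

We use the familiar balanced decomposition of a tree, as in recursive conditioning (Darwiche, 2001). The whole junction tree is a *region*. In each region we choose a *centre*, a node whose removal leaves components with at most half as many nodes. These components are its *subregions*, and they are divided in the same way. Any node lies in at most

$$\lambda=\lfloor\log_2n\rfloor+1$$

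regions.

The *home* of a subtree is the smallest region containing it. *A subtree contains the centre of its home*, since otherwise it would lie in a subregion. We always regard a region as rooted at its centre.

The *weight* of a set of variables is $\ell(A)=-\ln\kappa(A)$. Weight is additive and non-negative. Since $\kappa_v\ge1/d_v$, every subset of a clique has weight at most $\ln\Theta$.

## 6. THINNED REPRESENTATIONS

### 6.1. *Blocks and Samples*

A *thinning scheme* consists of the following.

1. A family of non-empty sets $X\subseteq V$, called *blocks*, with each variable in at most $h\le3n$ blocks. Each block is allotted to a region $R(X)$ and has a sample size $s_X\ge1$.
2. A number $r_R\ge1$ of replicates for each region $R$, indexed by $z_R\in\{1,\dots,r_R\}$.
3. For each node $u$, a family $\mathcal B_u$ of disjoint blocks that are contained in $C_u$ and allotted to regions containing $u$. Every block must belong to some $\mathcal B_u$.

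The *context* of $X$ is the list of indices $z_R$ with $R\supseteq R(X)$. For each block and each value of its context, draw $s_X$ configurations uniformly from $\Omega_X$, all draws being independent. Let $w_X(y,z)$ be $|\Omega_X|/s_X$ times the number of draws equal to $y$ in the context given by $z$.

For an event $E$ define

$$\tilde Z(E)=\Bigl(\prod_Rr_R\Bigr)^{-1}\sum_z\sum_{x\in E}\prod_A\psi_A(x_A)\prod_Xw_X(x_X,z). \tag{6.1}$$

We write $\tilde Z$ when $E$ is the whole space. The factors $w_X$ for different blocks are independent with mean 1, so $\tilde Z(E)$ has expectation $Zp(E)$.

### 6.2. *Propagation*

Adjoin $z_R$ to every clique of $R$. Regions are connected, so we still have a junction tree. Each $w_X$ can be placed at a node with $X\in\mathcal B_u$, because that node also carries the context of $X$.

At $u$, list the configurations of the enlarged clique for which every block of $\mathcal B_u$ takes a value that was drawn. These blocks are disjoint, so the list can be generated directly, and its length is at most

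$$N_u=\Bigl(\prod_{R\ni u}r_R\Bigr)\,|\Omega_{C_u}|\prod_{X\in\mathcal B_u}\frac{s_X}{|\Omega_X|}. \tag{6.2}$$

Any term of (6.1) whose restriction to $u$ is not listed is zero. We may therefore pass messages using only listed configurations, with an absent message entry read as zero.

One inward pass gives $\tilde Z$, together with $\tilde Z(x_v=a)$ for every variable $v$ at the root and every listed state $a$. Repeat this with each node as root. The number of draws for a block $X\in\mathcal B_u$ is at most $N_u$. Thus *the scheme can be drawn, and all these sums evaluated, in $n^{O(1)}\max_uN_u$ operations.* No subtraction is involved.

### 6.3. *Sampling Error*

Put

$$a_X=|\Omega_X|\,\kappa(X)^{1/h}/s_X .$$

Let $z,z'$ be independent and uniform, and let $\mathcal A$ be the family of blocks whose contexts agree in $z$ and $z'$. Define

$$m=\mathbb E\prod_{X\in\mathcal A}(1+a_X).$$

We claim that *for every partition of the configurations into events $E$,*

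$$\sum_E\operatorname{var}\{\tilde Z(E)/Z\}\le m-1. \tag{6.3}$$

Fix $z$ and $z'$. If $X\notin\mathcal A$, then $w_X(y,z)$ and $w_X(y',z')$ are independent and their product has mean 1. If $X\in\mathcal A$, the multinomial moments give

$$\mathbb E\{w_X(y,z)w_X(y',z')\}=1-\frac1{s_X}+\frac{|\Omega_X|}{s_X}\mathbf 1(y=y')\le1+\frac{|\Omega_X|}{s_X}\mathbf 1(y=y').$$

Square (6.1), take expectations and expand the product over $\mathcal A$. With $x,x'$ independent draws from $p$, we obtain

$$\mathbb E\{\tilde Z(E)^2/Z^2\}\le\mathbb E_{z,z'}\sum_{J\subseteq\mathcal A}\ \prod_{X\in J}\frac{|\Omega_X|}{s_X}\ \Pr\bigl(x,x'\in E\text{ and they agree on }\textstyle\bigcup J\bigr).$$

The term $J=\varnothing$ equals $p(E)^2$, the squared mean. For any other $J$, sum the probability over $E$. By (2.1) the result is at most $\kappa(\bigcup J)$. This in turn is at most $\prod_{X\in J}\kappa(X)^{1/h}$, because no variable is in more than $h$ blocks. Summing over non-empty $J$ proves (6.3).

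Suppose now that $m\le8$, and average $M=\lceil252(n+1)/\varepsilon^2\rceil$ independent runs. Apply (6.3) to the trivial partition and to the partition by the state of each variable. The expected sum of all the squared errors, in units of $Z^2$, is at most $7(n+1)/M\le\varepsilon^2/36$. By Markov's inequality, with probability at least $3/4$ every error is at most $\varepsilon Z/3$. The ratios estimating the posterior probabilities are then in error by at most $(2\varepsilon/3)/(1-\varepsilon/3)\le\varepsilon$.

Hence *a scheme with $m\le8$ gives propagation with accuracy $\varepsilon$ in*

$$\varepsilon^{-2}n^{O(1)}\max_uN_u \tag{6.4}$$

*operations.*

## 7. CHOICE OF BLOCKS

Both constructions below take a number of operations polynomial in $n$.

### 7.1. *Disjoint Blocks*

The first construction is an elementary partition with few crossings, in the spirit of Chazelle and Welzl (1989). Fix an integer $t\ge1$ and a region $R$. Let $H$ be the set of variables $v$ for which $T_v$ has home $R$. They all belong to the central clique, so $\ell(H)\le\ln\Theta$.

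Number the nodes of $R$ in depth-first order, so that a node $u$ and its descendants form an interval $I_u$. List the leaves of $T_v$ as $u_1(v),\dots,u_\Delta(v)$, with repetitions if necessary. Since $T_v$ contains the root, for $v\in H$ and $u\in R$ we have

$$v\in C_u\quad\Longleftrightarrow\quad u_i(v)\in I_u\ \text{ for some }i. \tag{7.1}$$

For each $i$, sort $H$ by $u_i(v)$ and cut the sorted list greedily into *runs*. A run takes its first variable, and is then extended as long as its weight stays at most $\ell(H)/t$. A run with more than one member has weight at most $\ell(H)/t$. Two successive runs together have greater weight than this, so there are at most $2t$ runs.

The blocks allotted to $R$ are the non-empty intersections of $\Delta$ runs, one for each $i$. They partition $H$, and there are at most $(2t)^\Delta$ of them. Taken over all regions, the blocks partition $V$. Let $\mathcal B_u$ consist of all blocks contained in $C_u$. Each of these is allotted to a region containing $u$, and every block belongs to $\mathcal B_u$ for the centre $u$ of its region.

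We claim that *$\mathcal B_u$ has at most $\lambda(2t)^\Delta$ blocks, and that they cover $C_u$ apart from variables of total weight at most $2\Delta\lambda t^{-1}\ln\Theta$.*

The first part is immediate. For the second, consider a region $R$ containing $u$. The variables with $u_i(v)\in I_u$ are consecutive in the $i$th sorted list. At most two runs of that list therefore lie partly inside and partly outside this set, and neither is a singleton. If the run containing $v$ lies wholly inside the set, then the block of $v$ is contained in $C_u$, by (7.1). So the uncovered variables of $H\cap C_u$ lie in at most $2\Delta$ runs, each of weight at most $t^{-1}\ln\Theta$. Summing over the regions that contain $u$ proves the claim.

### 7.2. *Overlapping Blocks*

The second construction lets a variable serve in several blocks. Put $\beta=2$ for a chain and $\beta=2\gamma$ otherwise, and set

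$$h=3\Delta,\qquad Q=2\beta+1,\qquad b=2h\ln(8Q).$$

Partition each $T_v$ into at most $\Delta$ node-disjoint paths. Fix a region $R$. A path with home $R$ consists of the centre and at most two descending *arms*. A variable has at most one such path, so there are at most $2\gamma$ arms in all.

For $u\in R$, let $A_u^R$ be the set of variables having a path through $u$ whose home is $R$. As $R$ ranges over the regions containing $u$, these sets partition $C_u$. If $u$ is not the centre, the sets belonging to its children are disjoint subsets of $A_u^R$.

Visit the non-central nodes of $R$ from the leaves upwards. At $u$, suppose that $j-1$ blocks of $R$ have been formed strictly below $u$. Let $U$ consist of the members of $A_u^R$ that are in none of these blocks. If $\ell(U)\ge bj$, make $U$ a block of *index* $j$. At the centre, make the whole of $A_u^R$ a block of index 1 if its weight is at least $b$. Allot all these blocks to $R$. Each path contributes to at most one block on each arm and one at the centre, so each variable is in at most $h$ blocks.

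The family $\mathcal B_u$ takes from each region $R$ containing $u$ the blocks formed at or below $u$. The exception is the region centred at $u$, from which it takes only the central block, if there is one. The blocks so chosen are disjoint. They satisfy

$$\sum_{X\in\mathcal B_u}\ell(X)\ge\tfrac12\{\ell(C_u)-\lambda b\}. \tag{7.2}$$

To see this, let $W$ be the weight contributed by $R$. If a block of $R$ was formed at $u$, then $W=\ell(A_u^R)$. If not, and $u$ is not the centre, then $W\ge b(j-1)$, and the uncovered weight is less than $bj\le W+b$. If $u$ is the centre and no block was formed, then $\ell(A_u^R)<b$. In every case $W\ge\frac12\{\ell(A_u^R)-b\}$, and summation over $R$ gives (7.2).

Finally, *a region has at most $\beta$ non-central blocks of any one index*. Indices increase strictly on passing to ancestors, so blocks of equal index are formed at nodes none of which descends from another. A chain has at most two such nodes. In general each such node lies on an arm, and no arm contains two of them.

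## 8. COMPUTATIONAL ASPECTS

### 8.1. *Proof of Theorem 1*

Use the blocks of Section 7.1, with $h=1$, all $r_R=1$ and

$$s_X=\lceil n|\Omega_X|\kappa(X)\rceil\le2n|\Omega_X|\kappa(X).$$

There are at most $n$ blocks, each with $a_X\le1/n$, so $m\le e$. By (6.2) and the claim in Section 7.1,

$$N_u\le|\Omega_{C_u}|\prod_{X\in\mathcal B_u}2n\kappa(X)\le\Theta(1)\,\Theta^{2\Delta\lambda/t}\,(2n)^{\lambda(2t)^\Delta}. \tag{8.1}$$

Take $t=\lceil(\ln\Theta)^{1/(\Delta+1)}\rceil$. Each of the last two factors has logarithm $O\{(\log\Theta)^{\Delta/(\Delta+1)}\log^2n\}$, and (6.4) completes the proof.

### 8.2. *Proof of Theorem 2*

Use the blocks of Section 7.2. For a block of index $j$ take

$$s_X=\lceil Qj^2|\Omega_X|\kappa(X)^{1/h}\rceil ,$$

so that $a_X\le1/(Qj^2)$. The values $a_X$ for one region then sum to at most $(1+\beta\sum_jj^{-2})/Q\le1$.

The replicates prevent these errors from accumulating over regions. Let $g_R$ be the number of nodes in $R$, and let $R^+$ be the region of which $R$ is a subregion. Take $r_R=\lceil8g_{R^+}/g_R\rceil$, with $r_R=1$ for the whole tree. The ratios telescope, so

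$$\prod_{R\ni u}r_R\le9^{\log_2n}\,n\le n^5 .$$

Let $m_R$ be the expectation defining $m$, restricted to blocks allotted to regions within $R$, and conditional on $z$ and $z'$ agreeing for all regions strictly containing $R$. Separating the cases $z_R\ne z'_R$ and $z_R=z'_R$ gives

$$m_R=1-\frac1{r_R}+\frac1{r_R}\prod_{X:R(X)=R}(1+a_X)\prod_{S:S^+=R}m_S .$$

We show by induction that $m_R\le1+g_R/g_{R^+}$ for every region other than the whole tree. The first product is at most $e$. By the inductive hypothesis the second is at most $\exp(\sum_Sg_S/g_R)\le e$. Thus

$$m_R\le1+(e^2-1)/r_R\le1+g_R/g_{R^+}.$$

The same calculation for the whole tree gives $m\le e^2<8$.

It remains to bound the lists. A block of index $j$ has

$$\frac{\ell(X)}{2h}\ge j\ln(8Q)\ge\ln(2Qj^2),$$

and hence

$$\frac{s_X}{|\Omega_X|}\le2Qj^2e^{-\ell(X)/h}\le e^{-\ell(X)/(2h)}.$$

Combining (6.2) with (7.2), we obtain

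$$N_u\le n^5\,|\Omega_{C_u}|\,e^{-\{\ell(C_u)-\lambda b\}/(4h)}\le n^5(8Q)^{\lambda/2}\,\Theta\bigl(1/(12\Delta)\bigr).$$

In general $Q=4\gamma+1$. On a chain $Q=5$ and $\Delta=2$. Both assertions follow from (6.4).

### 8.3. *A Limit to Further Savings*

Let $a\ge2$ be a power of 2, let $k\ge1$ be an integer and let $0<c<1$. Consider chains of size polynomial in $\gamma$, in which every variable has $d_v=ak$ and $\kappa_v=1/k$. For these, $\Theta(1)=a^\gamma$.

*If such chains can be propagated with accuracy $1/4$ in time $\Theta(1)^{1-c}2^{o(\gamma)}$, then satisfiability of conjunctive normal forms with $N$ variables and polynomially many clauses, of unrestricted width, can be decided in randomised time $2^{(1-c)N+o(N)}$.*

The reduction follows the pattern of Lokshtanov *et al.* (2011). Given a formula in $y_1,\dots,y_N$, introduce a bit $s$. Add the literal $\neg s$ to every clause, add the clauses $s\vee\neg y_i$, and give weight 2 to $s=1$. The total weight of the satisfying assignments is now 1 if the original formula is unsatisfiable, and at least 3 otherwise.

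Pack the $N+1$ bits into $\lceil(N+1)/\log_2a\rceil$ variables with $a$ states, forcing unused bits to zero, and put these variables in every clique. Check each clause by a sequence of further $a$-state variables holding the running disjunction of its literals, the last being forced to be true. A clique needs only two of these at a time, so $a^\gamma=O(2^N)$.

Finally, pair each variable with a $k$-state component on which no table depends. This multiplies $Z$ by a known constant and makes (2.2) hold with $\kappa_v=1/k$. An estimate of $Z$ within a factor $1\pm\frac14$ distinguishes the two cases, which proves the assertion.

We know of no such satisfiability algorithm, and the results announced for bounded clause width do not provide one (Kundu *et al.*, 2026). Unless one exists, the base $d_v\kappa_v$ in Theorem 1 is optimal for these parameter values. The case $k=1$ shows in the same sense that some assumption such as diffuseness is needed.

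## 9. EXTENSIONS

### 9.1. *Removing the Randomness*

We now prove Theorem 3. Take the blocks of Section 7.1, with $t$ as in Section 8.1, and cut each into as few pieces as possible of at most $k=\lceil\sqrt\gamma\rceil$ variables. Use the pieces as the new blocks, with all $r_R=1$. Each $\mathcal B_u$, formed from the pieces of its former members, covers the same variables as before and has at most $\lambda(2t)^\Delta+\sqrt\gamma$ members.

Fix a piece $X$. For each configuration $y$ of its neighbours, normalise the product of the tables meeting $X$ to a distribution $q_y$ on $\Omega_X$. Omit $y$ if the product vanishes identically. Let $L\le d^{Dk}$ be the number of configurations of the neighbours. By (2.2) and the chain rule,

$$Y_y(x)=q_y(x)/\kappa(X)\in[0,1].$$

For uniform $x$ this has mean $\mu=1/\{|\Omega_X|\kappa(X)\}$.

Put $\delta=\varepsilon/(8n)$ and $s_X=\lceil\ln(2L)/(\delta^2\mu)\rceil$. Following the method of Raghavan (1988), choose $x_1,\dots,x_{s_X}$ successively so that

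$$\Phi_j=\sum_y\left\{\prod_{i\le j}\frac{1+\delta Y_y(x_i)}{1+\delta\mu}+\prod_{i\le j}\frac{1-\delta Y_y(x_i)}{1-\delta\mu}\right\}$$

never increases. This is possible because a uniform choice leaves its expectation unchanged. Exhaustive search makes all the choices in $(n/\varepsilon)^{O(1)}d^{(D+2)k}$ operations.

Write $S_y=\sum_iY_y(x_i)$. We have $\Phi_{s_X}\le2L$, and convexity gives $(1\pm\delta)^Y\le1\pm\delta Y$ for $Y\in[0,1]$. Therefore

$$(1\pm\delta)^{S_y}\le2L\,e^{\pm\delta\mu s_X}.$$

Now use $\ln(2L)\le\delta^2\mu s_X$, together with $\ln(1+\delta)\ge\delta/(1+\delta)$ and $-\ln(1-\delta)\le\delta/(1-\delta)$. If $w_X$ is formed from the chosen points as in Section 6.1, then for every $y$

$$(1-\delta)^2\le\frac{S_y}{\mu s_X}=\sum_xq_y(x)w_X(x)\le(1+\delta)^2. \tag{9.1}$$

Insert the factors $w_X$ into the sum for $Z$ one at a time. The pieces are disjoint, so the factors already inserted are constant once the variables outside $X$ are fixed. By (9.1), each insertion changes the sum by a factor between $(1-\delta)^2$ and $(1+\delta)^2$. The ratio $\tilde Z/Z$ thus lies between $(1-\delta)^{2n}$ and $(1+\delta)^{2n}$.

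Condition (2.2) is preserved when a further variable is observed. We may therefore repeat the construction after fixing each variable at each of its states, which takes at most $dn$ further runs. An impossible state receives the estimate zero. Division by $\tilde Z$ then gives every posterior probability within a factor $\{(1+\delta)/(1-\delta)\}^{\pm2n}$, and hence within $1\pm\varepsilon$.

For the cost, $s_X/|\Omega_X|\le(n/\varepsilon)^{O(1)}\kappa(X)$. The argument for (8.1) gives

$$N_u\le\Theta(1)\,\Theta^{2\Delta\lambda/t}\,(n/\varepsilon)^{O\{\lambda(2t)^\Delta+\sqrt\gamma\}}.$$

Since $\gamma\le\log_2\Theta$, both this and the cost of the search are within the bound of Theorem 3.

### 9.2. *Open Questions*

We have not shown that the restriction on $\Delta$ is necessary, nor that the factor $n^{O(\log2\gamma)}$ in Theorem 2 can be made polynomial for all trees. The lower bound of Section 8.3 does not cover binary variables with $\kappa<1$, for which a base smaller than $2\kappa$ may be attainable.
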